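\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Runaway Sink States: Why Adam Makes Residual-State Peaks Grow Linearly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
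The token that serves as the attention sink of a transformer acquires a residual state far larger than those of other tokens. This \emph{residual-state peak} is carried by very few coordinates. Guo et al.\ (2024) observed that its norm grows linearly in training time under Adam, and that in their toy task it does not appear under SGD. This growth law has had only a heuristic explanation.

We derive it from the training dynamics, in the small-step limit of minibatch Adam. First, in a pre-norm model of the Bigram-Backcopy task, we prove that from almost every initialization one coordinate of the sink state grows like $\nu t$, while all other coordinates converge. We give a formula for the speed $\nu>0$. The loss is minimal throughout this growth, and under SGD the norm is $O(t^{1/4})$. Next, we treat pre-norm networks of any depth whose downstream weights can compensate for a change in the sink state. Above a threshold, the state runs away to infinity along a direction with a single outlier coordinate. The growth is linear when the gradient noise at the sink dominates that at the other tokens and is uncorrelated with it, as happens for active-dormant heads. Along a direction that is not a coordinate axis, the growth is sublinear.
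\end{abstract}

\section{Introduction}

Language models send much of their attention to a \emph{sink token}, usually the first one \citep{xiao}. The residual state of this token is extremely large, which makes the models hard to quantize \citep{bondarenko,sun}. \citet{guo} call it the \emph{residual-state peak}. Experiments have established three facts about it.
\begin{itemize}[leftmargin=2em]
\item[-] \textbf{Linear growth.} The norm grows linearly in the number of training steps, both in small transformers trained on the Bigram-Backcopy (BB) task and in OLMo-7B \citep{guo}.
\item[-] \textbf{Few coordinates.} A handful of coordinates carry the peak \citep{sun}, and which ones depends on the random seed \citep{mcclendon}.
\item[-] \textbf{Dependence on the optimizer.} On the BB task, SGD produces a sink but no peak \citep{guo}. Running Adam in a rotated basis suppresses the outliers in language models \citep{kaul}.
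\end{itemize}
\citet{guo} prove theorems about the attention logits and value states of the sink. Linear growth is the one property for which they mark their theory as inconclusive. They suggest that Adam turns a vanishing gradient into steps of constant size, and they simulate Adam on one scalar with a prescribed gradient. This leaves open why the growth should continue once the loss is minimal, and why it should single out a coordinate.

We prove the linear law in a class of pre-norm models and show that the three facts have a common cause there. The peak does not lower the loss. It is driven by gradient noise, which moves Adam along a manifold of minimizers that extends to infinity.
\begin{enumerate}[leftmargin=2em]
\item In Section~\ref{sec:bb}, we study a rotation-invariant model of the BB task. From almost every initialization, Adam makes exactly one coordinate of the sink state diverge, at an asymptotically constant speed. Under SGD the norm is $O(t^{1/4})$ and no coordinate is preferred (Theorem~\ref{thm:bb}).
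\item In Section~\ref{sec:deep}, we prove a general theorem for pre-norm networks of any depth (Theorem~\ref{thm:main}). It gives a threshold for runaway, describes the limiting direction, and computes the growth rate. It also shows that linear growth is possible only along a coordinate axis. Table~\ref{tab} summarizes the rates.
\end{enumerate}
Our results describe the limit of small step sizes, without weight decay, and they take the attention sink as given. Appendix~\ref{app:caveats} lists what they do not cover.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Norm of the sink state & Direction\\ \hline
Adam, dominant sink, zero leak & $(\nu+o(1))\,t$ & converges to an axis\\ \hline
Adam, nondegenerate limit off the axes & $\Theta(t^{1/2})$ & one outlier coordinate\\ \hline
SGD, zero leak & $O(t^{1/3})$; $O(t^{1/4})$ on BB & no preferred coordinate\\ \hline
\end{tabular}
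\caption{Growth laws proved in this paper. Time is $t=\eta^2k$, for step size $\eta$ and $k$ steps. The leak, defined in \eqref{eq:leak}, measures the correlation between the gradient noise at the sink and at the other tokens.}
\label{tab}
\end{table}

\subsection{Related work}

\citet{ranmilo} proves that sinks are necessary for a trigger-conditional task, and \citet{sukenik} compare their cost with that of diagonal attention. \citet{varre} prove that gradient flow polarizes the softmax, and they relate this to massive activations through experiments. \citet{chen} show that sinks concentrate gradients and that a large residual norm attenuates them. \citet{mukho} trace the persistence of massive activations to an asymmetry between reading and writing. \citet{mcclendon} measure how the peak concentrates onto a few coordinates and fit a balance model for its height. To our knowledge, no earlier theorem derives the linear growth law.

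\citet{elhage} proposed that Adam's coordinatewise normalization is what privileges the basis of the residual stream. The rotation equivariance of SGD is standard; see \citet{xie}. So is the fact that stochastic updates increase the norm of scale-invariant weights \citep{arora}.

The drift of SGD along a manifold of minimizers was analyzed by \citet{blanc} and \citet{lwa}, the latter using the method of \citet{katz}. \citet{lwl} extended this to Adam. They showed that under label noise Adam reduces the sum of the square roots of the diagonal Hessian entries, and that this favors sparsity in diagonal linear networks. \citet{zhang} study further hyperparameter regimes. This regularizer is our starting point, and Proposition~\ref{prop:slow} is a version of their reduction for which we claim no novelty. Our contribution is the analysis of the resulting flow at infinity, where its metric degenerates along the coordinate axes.

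\subsection{Preliminaries and notations}

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E X^2)^{1/2}$ for a random variable $X$. An \emph{axis} is one of the vectors $\pm e_i\in\R^d$, where $d\ge2$.

The trained parameters are $\theta=(r,\omega)$. Here $r\in\R^d$ is the residual state of the sink at the input of the first of $L\ge2$ pre-norm blocks, and $\omega$ collects the trained weights of these blocks. The sink is the first token, so it attends only to itself. Block $l$ therefore reads the normalized state
\begin{equation}\label{eq:u}
u_l=\frac{r+c_l}{|r+c_l|},\qquad c_1=0,\qquad c_l=c_l(u_1,\dots,u_{l-1},\omega),
\end{equation}
where the \emph{offset} $c_l$ is what the earlier blocks have written at the sink. The loss on a minibatch $z$ has the form $\ell(\theta;z)=\bar\ell(u_1,\dots,u_L,\omega;z)$, and $\cL=\E\ell$. Minibatches are i.i.d.\ with finite support. The functions $\bar\ell$ and $c_l$ are real analytic.

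With $g_k=\nabla\ell(\theta_k;z_k)$, $m_0=0$ and a fixed positive vector $v_0$, Adam iterates
\begin{equation}\label{eq:adam}
m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad v_{k+1}=(1-\gamma)v_k+\gamma g_k^{2},\qquad \theta_{k+1}=\theta_k-\eta S(v_{k+1})m_{k+1}.
\end{equation}
Here $S(v)=\diag(\mu_pv_p^{-1/2})$, with $\mu_p=\mu$ for the coordinates of $r$ and $\mu_p=1$ otherwise. SGD is the same iteration with $S=\diag(\mu_p)$. The \emph{gain} $\mu$ models how the state is written. If $r$ is the output of MLP neurons that fire only at the sink, with fixed activations $a_j$, then Adam on their output weights moves $r$ exactly as in \eqref{eq:adam} with $\mu=\sum_j|a_j|$. A wide MLP thus has a large gain.

The \emph{small-step limit} is $\eta\to0$, with $\beta\in[0,1)$ fixed, $\gamma/\eta\to0$ and $\eta^2/\gamma\to0$.

\begin{proposition}[Slow flow]\label{prop:slow}
Let $\Gamma$ be a manifold of minimizers of $\cL$ on which $\ker\nabla^2\cL=T\Gamma$, $\Cov\nabla\ell=\nabla^2\cL$, and $\|\partial_p\ell\|>0$ for all $p$. Suppose that the solution of $\dot\theta=-S(v_0)\nabla\cL$ started at $\theta_0$ converges to a point of $\Gamma$. Starting from that point, let $\theta(t)\in\Gamma$ solve
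\begin{equation}\label{eq:slow}
\dot\theta=-\tfrac12\grad R,\qquad R=\sum_p\mu_p\|\partial_p\ell\|,\qquad\text{in the metric }\sum_p\mu_p^{-1}\|\partial_p\ell\|\,d\theta_p^2 .
\end{equation}
In the small-step limit, $\theta_{\lfloor t/\eta^2\rfloor}\to\theta(t)$ in probability for every $t>0$ at which $\theta(t)$ exists. The same holds for SGD, with $R=\frac12\sum_p\mu_p\|\partial_p\ell\|^2$ and the metric $\sum_p\mu_p^{-1}d\theta_p^2$.
\end{proposition}
Appendix~\ref{app:slow} gives a proof. The condition $\Cov\nabla\ell=\nabla^2\cL$ is Fisher's identity. It holds for the cross-entropy loss, summed over the minibatch, whenever the model reproduces the data distribution.

\section{Residual-state Peaks in the Bigram-Backcopy Task}\label{sec:bb}

We use a noisy version of the BB task, so that the optimal weights are finite. The tokens $s\in\{1,\dots,V\}$ have distinct unit embeddings $h_s$ whose affine hull is $\R^d$. There are $L<V$ trigger tokens $\tau_1,\dots,\tau_L$. The previous and current tokens $(s',s)$ follow any law with full support, and $\pi$ denotes the law of $s$. If $s$ is not a trigger, the next token is $j$ with a given bigram probability $p_{sj}>0$. If $s$ is a trigger, the next token is $j$ with probability proportional to $\exp(\lambda\ip{h_j}{h_{s'}})$. Here $\lambda>0$ is fixed, and $\lambda\to\infty$ recovers exact backcopying.

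\subsection{One coordinate of the sink state grows linearly}

Following \citet{guo}, we fix the active-dormant attention pattern and add the outputs of the heads directly to the logits. Block $l$ has one head. It attends to the previous token if $s=\tau_l$, and to the sink otherwise. The last logit is zero, and the others are
\begin{equation}\label{eq:bb}
T_s+\sum_{l=1}^LW_l\big(1\{s=\tau_l\}\,h_{s'}+1\{s\ne\tau_l\}\,u_l\big)\in\R^{V-1}.
\end{equation}
The table $T$ plays the role of the MLP. We train $r$, the value matrices $W_l$ and $T$ jointly, on the cross-entropy loss summed over a minibatch of independent samples. The offsets in \eqref{eq:u} are fixed vectors $\eps c_l$, where $c_2$ has at least two nonzero coordinates. We assume that the heads are dormant often enough:
\begin{equation}\label{eq:dom}
\pi_{\tau_l}\max_s|h_s|_\infty^2\le4\sum_{s\text{ non-trigger}}\pi_s\,p_{sj}(1-p_{sj})\qquad\text{for all }l\text{ and }j<V.
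\end{equation}
For example, this holds for uniform $\pi$ and uniform bigrams when $V\ge2L$.

\begin{theorem}\label{thm:bb}
Fix $\mu>0$, $v_0$, and a compact set $\mathcal C$ of parameters with $r\neq0$. For every sufficiently small $\eps>0$ and Lebesgue-almost every $\theta_0\in\mathcal C$, the following hold in the small-step limit.
\begin{itemize}[leftmargin=2em]
\item[\textup{(a)}] \textup{(The loss stays minimal)} The Adam iterates $\theta_{\lfloor t/\eta^2\rfloor}$ converge in probability to a curve $\theta(t)$, $0<t<\infty$, of global minimizers.
\item[\textup{(b)}] \textup{(One coordinate grows linearly)} There are an index $i$ and a speed $\nu>0$ such that, as $t\to\infty$,
\[
|r_i(t)|=(\nu+o(1))\,t,\qquad r_j(t)\text{ converges to a finite limit for every }j\ne i .
\]
The speed is given by \eqref{eq:speed} below.
\item[\textup{(c)}] \textup{(SGD does not)} The SGD iterates converge to a curve of global minimizers with $|r(t)|=O(t^{1/4})$.
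\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:examples}. We make two remarks. First, rotating $h_s$, $c_l$, $r$ and the rows of $W_l$ together leaves the loss unchanged, so the coordinate in (b) is singled out by the optimizer. SGD commutes with these rotations. In a uniformly random basis, its $r_k/|r_k|$ is therefore uniform on the sphere at every step, with largest coordinate of order $\sqrt{\log d/d}$. Second, the peak needs the sink. If dormant heads could output zero, as ReLU attention allows, $r$ would receive no gradient.

\subsection{The runaway mechanism}

This subsection explains Theorem~\ref{thm:bb} informally. The gradient of a matrix that reads the residual stream splits into a part from the sink and a part from the other tokens:
\begin{equation}\label{eq:split}
\nabla_{W_l}\bar\ell=\delta_lu_l^\top+\Xi_l .
\end{equation}
A head is never active and dormant on the same sample, so $\delta_l$ and $\Xi_l$ are uncorrelated. On the minimizers, the regularizer in \eqref{eq:slow} becomes
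\begin{equation}\label{eq:Rbb}
R=\sum_{l,j,i}\sqrt{\|\delta_{lj}\|^2u_{l,i}^2+\|\Xi_{lji}\|^2}\;+\;\mu\sum_i\|\partial_{r_i}\ell\|+\text{const}.
\end{equation}

\paragraph{The formation of residual-state peaks.} Three effects combine.
\begin{itemize}[leftmargin=2em]
\item[(a)] \emph{The reading weights choose an axis.} The first term of \eqref{eq:Rbb} is a smoothed $\ell_1$ norm of the normalized state. On the sphere, its only local minima are axes. For SGD there is no square root, and the term is constant.
\item[(b)] \emph{The writing weights push outward.} The second term is of order $1/|r|$. It exerts a radial force of order $|r|^{-2}$.
\item[(c)] \emph{Normalization removes the resistance along the axis.} The metric in \eqref{eq:slow} is of order $|r|^{-1}$ in a typical coordinate, which gives $d|r|/dt\asymp|r|^{-1}$ and growth like $\sqrt t$. But normalization projects the radial direction out of the gradient. Along an axis, the metric in the large coordinate drops to order $|r|^{-2}$. It then matches the force, and the speed is constant.
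\end{itemize}
The same scaling can be read from a balance law. When the loss depends on $r$ only through its direction, pairing \eqref{eq:slow} with the radial vector field gives
\[
\sum_i\|\partial_{r_i}\ell\|\Big(\frac{d}{dt}r_i^2-\mu^2\Big)=0 .
\]
Left alone, each coordinate would gain squared length at rate $\mu^2$, as a random walk does. Coordinates that are held in place pass their share to the large coordinate, multiplied by a ratio of gradient sizes that is of order $|r|$.

\section{Residual-state Peaks in Deep Pre-norm Transformers}\label{sec:deep}

\subsection{Stable phases with a free sink}

Write $\omega=(W_1,\dots,W_L,w)$, where $W_l$ stacks the trained matrices that read the normalized stream in block $l$. The next assumption says that a change in the sink state can be compensated downstream.

\begin{assumption}[Free sink]\label{ass}
There are an open set $\Omega\subseteq\Sph$ and an analytic immersion $\omega^*$ from $\Omega^L$ to the space of weights, such that the following hold on the graph of $\omega^*$.
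\begin{itemize}[leftmargin=2.4em]
\item[\textup{(i)}] Every point minimizes $\E\bar\ell$. The kernel of the Hessian is the tangent space of the graph, and the gradient covariance equals the Hessian.
\item[\textup{(ii)}] Equation \eqref{eq:split} holds, and the random signals $\delta_l$, $\Xi_l$ and $\nabla_w\bar\ell$ are the same at every point. Each pair $\delta_{lj},\Xi_{lji}$ is linearly independent.
\item[\textup{(iii)}] Each offset $c_l$ depends only on $u_1,\dots,u_{l-1}$. At every point, some $c_l$ has at least two nonzero coordinates.
\end{itemize}
\end{assumption}
By (iii), the recursion \eqref{eq:u} determines $\mathbf u(r)=(u_1,\dots,u_L)$ from $r$. Let $\cD$ be the open set of $r$ for which it stays in $\Omega$, and put $\omega(r)=\omega^*(\mathbf u(r))$. The manifold $\Gamma=\{(r,\omega(r)):r\in\cD\}$ satisfies the hypotheses of Proposition~\ref{prop:slow} (Lemma~\ref{lem:geom}). From now on we regard \eqref{eq:slow} as a flow of $r\in\cD$.

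The BB model satisfies Assumption~\ref{ass} with $\Omega=\Sph$. So do transformers with soft attention that have one spare residual direction, on a smaller set $\Omega$.

\paragraph{Transformers with a spare direction.} Take a causal pre-norm transformer with $L$ blocks, each applying multi-head softmax attention and an analytic MLP in parallel. Train $r$ and all key and value matrices $W_l$. Suppose that the embeddings of the other tokens and the outputs of all blocks lie in a hyperplane $n^\perp$, where the unit vector $n$ has no zero coordinate. Let the data be generated by the same network at parameters $(r^\circ,W^\circ)$, and take the cross-entropy loss at the positions after the sink. This loss depends on the parameters only through the sink's keys and values $W_lu_l$ and the restrictions $W_l|_{n^\perp}$.

\begin{proposition}\label{prop:tf}
Suppose that the Fisher information of $(W_lu_l,W_l|_{n^\perp})_l$ is nonsingular at $(r^\circ,W^\circ)$, that each $W_l^\circ$ is injective, and that $\ip n{r^\circ}>0$. Then Assumption~\ref{ass} holds with $\Omega=\{u:\ip nu>0,\ c_2(u)\neq0\}$, where $c_2(u)$ is the offset on the graph.
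\end{proposition}
The sink's values are allowed to vanish here, so value-state drains are covered.

\paragraph{The leak.} With soft attention, $\delta_{lj}$ and $\Xi_{lji}$ may be correlated. Let $\varrho_{lji}$ be their correlation, and define the \emph{leak} $b$ and the function $f:\Sph\to\R$ by
\begin{equation}\label{eq:leak}
b=2\max_{l,j,i}|\varrho_{lji}|^{1/3}\frac{\|\Xi_{lji}\|}{\|\delta_{lj}\|},\qquad f(u)=\sum_{l,j,i}\|\delta_{lj}u_i+\Xi_{lji}\| .
\end{equation}
The leak is zero in the BB model. It is small when the signals are weakly correlated, or when the sink receives most of the gradient noise.

\subsection{Growth laws along the training dynamics}

The speed is expressed through the following limits, whose existence is part of the theorem. For $u\in\Omega$ and $x\to\infty$, define $\varsigma_i(u)$ and $K(u)$ by
\[
x\|\partial_{r_i}\ell(xu)\|\to\varsigma_i(u),\qquad R(xu)=f(u)+\text{const}+K(u)/x+o(1/x).
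\]
In the setting of part (b) below, for an axis $u=\pm e_i$ and $y\perp u$, put
\[
q(y)=\lim_{x\to\infty}x^2\|\partial_{r_i}\ell(xu+y)\|,\qquad U(y)=\lim_{x\to\infty}x^2\big[R(xu+y)-R(xu)\big].
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $b<d^{-1/2}$, and fix a compact set $\cK\subseteq\Omega$. There is a threshold $\mu_0$ with the following property. Let $\mu\ge\mu_0$. For almost every $r(0)$ with $|r(0)|\ge\mu_0$, either the direction $r(t)/|r(t)|$ of Adam's flow \eqref{eq:slow} leaves $\cK$, or all of the following hold.
\begin{itemize}[leftmargin=2em]
\item[\textup{(a)}] \textup{(Runaway)} We have $|r(t)|\to\infty$ and $r(t)/|r(t)|\to u^*$, with $K(u^*)>0$. Exactly one coordinate of $u^*$ exceeds $b$ in absolute value.
\item[\textup{(b)}] \textup{(Linear growth)} Suppose that $b=0$ and that $\|\Xi_{lji}\|\le\|\delta_{lj}\|$ for all $l,j,i$. Then $u^*$ is an axis, and $U$ is strongly convex, with minimizer $y^*$. Writing $r(t)=x(t)u^*+y(t)$ with $y(t)\perp u^*$, we have
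\begin{equation}\label{eq:speed}
y(t)\to y^*,\qquad \dot x(t)\to\nu=\frac{\mu K(u^*)}{2q(y^*)}\in(0,\infty).
\end{equation}
If the offsets are constant, then $K(u^*)=\mu\sum_j\varsigma_j(u^*)$.
\item[\textup{(c)}] \textup{(Linear growth needs an axis)} If $u^*$ is not an axis, then $|r(t)|=o(t)$. If in addition the Hessian of $f$ at $u^*$ is nonsingular, then
\[
|r(t)|^2/t\to\mu K(u^*)\Big/\sum_j\varsigma_j(u^*)(u_j^*)^2 .
\]
\end{itemize}
Limits are taken at the end of the maximal interval of existence, which is $t=\infty$ in \textup{(b)} and \textup{(c)}. Under the hypotheses of \textup{(b)}, every axis in the interior of $\cK$ attracts an open set of initial states whose directions never leave $\cK$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. We make three remarks.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item If $\Omega=\Sph$, we may take $\cK=\Omega$, and the first alternative never occurs.
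\item The threshold is proportional to the size of the offsets. Replacing $c_l$ by $\eps c_l$ and substituting $r=\eps\tilde r$ gives back the original flow with gain $\mu/\eps$. So the threshold becomes $\eps\mu_0$.
\item The last statement of the theorem means that the massive coordinate is decided by the initial state. This agrees with the seed dependence seen in experiments.
\end{enumerate}

\begin{proposition}[SGD]\label{prop:sgd}
Let Assumption~\ref{ass} hold with $b=0$. As long as its direction stays in a compact subset of $\Omega$, the SGD flow satisfies $|r(t)|=O(t^{1/3})$. If the offsets are constant, then $|r(t)|=O(t^{1/4})$.
\end{proposition}

\section{Conclusions}

In the models studied here, the residual-state peak is a drift of Adam among parameters that all make the same predictions. Coordinatewise normalization of the reading weights selects an axis. Coordinatewise normalization of the writing weights then turns a weak outward force into motion at constant speed. Linear growth and concentration on a coordinate are thus linked: the first cannot occur without the second.

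The theory suggests two measurements in pretrained models. The leak \eqref{eq:leak} can be estimated from per-sample gradients. The gradient noise should also scale like $|r|^{-2}$ in the massive coordinate and like $|r|^{-1}$ in the others. The main open problem is to extend the analysis to a fixed step size with weight decay.

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:sgd}}\label{app:main}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. We begin with two lemmas. Let $G_l\perp u_l$ denote the gradient of $\bar\ell$ with respect to $u_l\in\Sph$.

\begin{lemma}\label{lem:geom}
The manifold $\Gamma$ satisfies the hypotheses of Proposition~\ref{prop:slow}. On the graph of $\omega^*$, every partial derivative of $\bar\ell$ in $\omega$ has positive norm, and
\begin{equation}\label{eq:nondeg}
\Big\|\sum_l\ip{G_l}{y_l}\Big\|>0\qquad\text{whenever the vectors }y_l\perp u_l\text{ are not all zero.}
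\end{equation}
\end{lemma}
\begin{proof}
On the graph, the derivative of $\bar\ell$ in a direction $(d\mathbf u,d\omega)$ has mean zero, and its variance is the Hessian form. So it vanishes almost surely if and only if $d\omega=D\omega^*d\mathbf u$. Taking $d\mathbf u=0$ gives the claim about $\omega$. Taking $d\omega=0$ gives \eqref{eq:nondeg}, because $\omega^*$ is an immersion.

Fisher's identity passes from $\bar\ell$ to $\ell$ by the chain rule, since the gradient of $\E\bar\ell$ vanishes. A direction $(dr,d\omega)$ lies in $\ker\nabla^2\cL$ exactly when the induced $d\mathbf u$ satisfies $d\omega=D\omega^*d\mathbf u$. In that case $d\mathbf u$ solves the linearization of the recursion that defines $\mathbf u(r)$. Hence $d\mathbf u=D\mathbf u(r)\,dr$, and the direction is tangent to $\Gamma$. Conversely, tangent directions lie in the kernel because $\Gamma$ consists of minimizers.

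Finally, $\|\partial_p\ell\|=0$ if and only if $e_p$ is tangent to $\Gamma$. This is impossible for a coordinate of $\omega$, as $\Gamma$ is a graph over $r$. For the coordinate $r_i$ it would force $D\mathbf u(r)e_i=0$. Then every $dc_l$ vanishes, so every $r+c_l$ is parallel to $e_i$. Since $c_1=0$, this contradicts Assumption~\ref{ass}(iii).
\end{proof}

\begin{lemma}\label{lem:f}
Let $b<d^{-1/2}$. Then $f$ has finitely many critical points on $\Sph$. At a critical point with two coordinates exceeding $b$ in absolute value, the Hessian of $f$ has a negative eigenvalue.
\end{lemma}
\begin{proof}
Index the pairs $(l,j)$ by $n$. Then $f(u)=\sum_i\phi_i(u_i)$, where $\phi_i=\sum_n\|\delta_n\|\psi_{ni}$ and
\[
\psi_{ni}(x)=\sqrt{(x-\alpha_{ni})^2+\vartheta_{ni}^2},\qquad|\alpha_{ni}|=|\varrho_{ni}|\frac{\|\Xi_{ni}\|}{\|\delta_n\|},\qquad0<\vartheta_{ni}\le\frac{\|\Xi_{ni}\|}{\|\delta_n\|}.
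\]
Dropping indices, we have $|\alpha|\le b/2$ and $|\alpha|\vartheta^2\le(b/2)^3$. So for $|x|>b$,
\[
\frac{\psi'(x)}x-\psi''(x)=\frac{(x-\alpha)^3-\alpha\vartheta^2}{x\,\psi(x)^3}>0 .
\]
At a critical point, $\phi_i'(u_i)=\lambda u_i$ for a multiplier $\lambda$, and the Hessian is the form $\sum_i(\phi_i''(u_i)-\lambda)y_i^2$ on $u^\perp$. If $|u_i|,|u_j|>b$, then both corresponding coefficients are negative. The form is then negative at $y=u_je_i-u_ie_j$.

For finiteness, consider the complex solutions $(u,\lambda,(a_{ni}))$ of the polynomial system
\[
\sum_iu_i^2=1,\qquad a_{ni}^2\big((u_i-\alpha_{ni})^2+\vartheta_{ni}^2\big)=1,\qquad\lambda u_i=\sum_n\|\delta_n\|(u_i-\alpha_{ni})a_{ni}.
\]
Every critical point gives a solution. By Chevalley's theorem, the set of $\lambda$ that occur is constructible, so it is finite or cofinite. Suppose that it is cofinite. Take solutions with $|\lambda|\to\infty$ along which each $u_i$ converges in $\mathbb C\cup\{\infty\}$. Unless the limit of $u_i$ is one of the points $\alpha_{ni}\pm\sqrt{-1}\,\vartheta_{ni}$, the right side of the last equation stays bounded, and so $u_i\to0$. In either case, the limit of $\operatorname{Re}u_i^2$ is at most $b^2/4$. This gives $1\le db^2/4$, a contradiction.

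Thus only finitely many $\lambda$ occur. Each $\phi_i'$ is analytic, bounded and strictly increasing on $\R$, so it is not linear. Hence $\phi_i'(x)=\lambda x$ has finitely many solutions in $[-1,1]$.
\end{proof}

\paragraph{The flow near infinity.} In the coordinate $r$, the flow \eqref{eq:slow} reads
\begin{equation}\label{eq:M}
M\dot r=-\tfrac12\nabla R(r),\qquad M=\mu^{-1}\diag(\|\partial_{r_i}\ell\|)+J^\top\diag(\|\partial_{\omega_p}\ell\|)J,\qquad J=D\omega(r).
\end{equation}
Put $u=r/|r|$ and $\sigma=1/|r|$, so that $u_l=(u+\sigma c_l)/|u+\sigma c_l|$. For $u$ near $\cK$ and small $|\sigma|$, the loss is analytic in $(u,\sigma,\omega)$, and $\omega(r)$ is analytic in $(u,\sigma)$. This includes $\sigma=0$, where every $u_l$ equals $u$. Hence $\hat g=|r|\nabla_r\ell$ is also analytic in $(u,\sigma)$, with $\hat g(u,0)=\sum_lG_l$. By \eqref{eq:nondeg}, $\varsigma_i(u)=\|\hat g_i(u,0)\|$ is positive unless $u=\pm e_i$. Moreover,
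\begin{equation}\label{eq:Rinf}
R=R_\omega(u,\sigma)+\mu\sigma\sum_i\|\hat g_i(u,\sigma)\|,\qquad R_\omega=\sum_p\|\partial_{\omega_p}\ell\|.
\end{equation}
The function $R_\omega$ is analytic by Lemma~\ref{lem:geom}. By Assumption~\ref{ass}(ii), $R_\omega(u,0)=f(u)+\text{const}$. In particular,
\begin{equation}\label{eq:K}
K(u)=\partial_\sigma R_\omega(u,0)+\mu\sum_i\varsigma_i(u).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a): Runaway}

Suppose that the direction stays in $\cK$.

\textbf{Step 1. The norm diverges.} In this step the constants do not depend on $\mu$. By compactness, there are $\kappa,\sigma_1>0$ such that $\kappa\le\sum_i\|\hat g_i\|\le C$ for $u\in\cK$ and $0\le\sigma\le\sigma_1$. After decreasing $\sigma_1$, equation \eqref{eq:Rinf} gives
\[
\partial_\sigma R\ge-C+\mu(\kappa-C\sigma)\ge\mu\kappa/2-C .
\]
Choose $\mu_0>1/\sigma_1$ so large that the right side is positive for $\mu\ge\mu_0$. Then $K>0$ on $\cK$, and $R$ has no critical point with $u\in\cK$ and $0<\sigma\le\sigma_1$.

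On $\{\sigma=\sigma_1\}$ we have $R\ge\mu\kappa\sigma_1$, while $R(r(0))\le C+C\mu/\mu_0\le2C\mu/\mu_0$. Increase $\mu_0$ so that the second bound is smaller than the first. Since $R$ decreases along the flow, $\sigma(t)<\sigma_1$ at all times. If $|r(t)|$ did not tend to infinity, the trajectory would have an accumulation point in $\cD$. It would then exist for all time, and that point would be critical for $R$. This is impossible, so $\sigma(t)\to0$.

\textbf{Step 2. The direction converges.} Near $\sigma=0$ and away from the axes, all $\varsigma_i$ are positive and $J=O(\sigma)$. So $M/\sigma$ and $\nabla R/\sigma$ are analytic in $(u,\sigma)$, and $\dot r=X(u,\sigma)$ for an analytic $X$ with
\[
X(u,0)=-\tfrac\mu2\diag(\varsigma(u))^{-1}\nabla f(u).
\]
Here $\nabla f$ is the gradient on the sphere. In the time $d\tau=\sigma\,dt$, the flow becomes
\begin{equation}\label{eq:tau}
u'=(I-uu^\top)X(u,\sigma),\qquad\sigma'=-\sigma\ip u{X(u,\sigma)}.
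\end{equation}
This field is analytic across $\sigma=0$.

The function $R$ is continuous up to $\sigma=0$ and decreases to a limit $R_\infty$. So $R(\bar u,0)=R_\infty$ for every limit point $\bar u$ of $u(t)$. Suppose that $\bar u$ is neither an axis nor a critical point of $f$. Then the solution of \eqref{eq:tau} from $(\bar u,0)$ strictly lowers $f$. By continuous dependence on the initial point, our trajectory would reach values of $R$ below $R_\infty$, a contradiction. The limit set of $u(t)$ is therefore finite, by Lemma~\ref{lem:f}. It is also connected, so it is a single point $u^*$.

\textbf{Step 3. Saddles are avoided.} We adapt the argument of \citet{lee}. Let $\bar u$ be a critical point of $f$ that is not an axis and at which the Hessian has a negative eigenvalue. Then $(\bar u,0)$ is an equilibrium of \eqref{eq:tau}, and the linearization is block triangular. Its $u$-block is minus the product of a positive definite operator on $\bar u^\perp$ and the Hessian of $f$. So it has a positive eigenvalue.

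We use the center-stable manifold theorem \citep[Theorem III.7]{shub}. It gives a neighborhood of such an equilibrium in which the points whose forward orbits never leave lie on a $C^1$ submanifold of positive codimension. A trajectory that converges to $(\bar u,0)$ takes infinite $\tau$-time to do so, by uniqueness. Hence it lies on this submanifold at some rational time $t$. The time-$t$ maps of \eqref{eq:M} are local diffeomorphisms, so the initial states of such trajectories form a null set.

There are finitely many such $\bar u$. Outside a null set, $u^*$ is therefore an axis or a critical point with positive semidefinite Hessian. By Lemma~\ref{lem:f}, at most one of its coordinates exceeds $b$ in absolute value. At least one does, since $db^2<1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b): Linear growth}

Since $b=0$, part (a) shows that $u^*$ is an axis. After relabeling and a sign change, $u^*=e_1$. Write $r=(x,y)$ with $y\in\R^{d-1}$. In this proof we use the chart $\zeta=y/x$, $\sigma=1/x$, in which $\ell$ and $\omega(r)$ are again analytic near $(0,0)$. Put
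\[
N=1+|y|,\qquad\xi=N/x=\sigma+|\zeta| .
\]
Part (a) gives $\xi\to0$, but it does not bound $y$. All estimates below are uniform in $y$ for small $\xi$.

\textbf{Step 1. The gradient in the large coordinate.} We have
\[
\nabla_y\ell=\sigma\nabla_\zeta\ell,\qquad\partial_x\ell=-\sigma^2Y,\qquad Y=y\cdot\nabla_\zeta\ell+\partial_\sigma\ell .
\]
Let $c_l'$ be the offset at $(\zeta,\sigma)=(0,0)$ with its first coordinate removed. Evaluating the two derivatives of $\ell$ at $(0,0)$ turns $Y$ into $Y_0(y)=\sum_l\ip{G_l}{y+c_l'}$. Put $q(y)=\|Y_0(y)\|$, a convex function. By Assumption~\ref{ass}(iii), the vectors $y+c_l'$ never all vanish. So \eqref{eq:nondeg} gives $cN\le q(y)\le CN$, and $q$ is smooth.

The coordinates $(\zeta,\sigma)$ have $y$-derivatives $O(\sigma)$ and $x$-derivatives $O(\sigma\xi)$. Hence $Y=Y_0+O(\xi N)$, $\nabla_yY=\nabla_yY_0+O(\xi)$ and $\partial_xY=O(\xi^2)$. It follows that
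\begin{equation}\label{eq:Y}
\|Y\|=q\,(1+O(\xi)),\qquad\nabla_y\|Y\|=\nabla q+O(\xi),\qquad\partial_x\|Y\|=O(\xi^2).
\end{equation}

\textbf{Step 2. The force.} Write $R=R_0(\zeta,\sigma)+\mu\sigma^2\|Y\|$, where
\[
R_0=R_\omega+\mu\sigma\sum_{i>1}\|\partial_{\zeta_i}\ell\|
\]
is analytic near $(0,0)$. Put $A_{lj}=\|\delta_{lj}\|^2$ and $B_{lji}=\|\Xi_{lji}\|^2$. Since $b=0$, we have $f(u)=\sum_{l,j,i}(A_{lj}u_i^2+B_{lji})^{1/2}$. Therefore $R_0(\zeta,0)=\text{const}+\frac12\zeta^\top\Lambda\zeta+O(|\zeta|^4)$, where $\Lambda$ is diagonal with
\[
\Lambda_{ii}=\sum_{l,j}A_{lj}\Big(B_{lji}^{-1/2}-(A_{lj}+B_{lj1})^{-1/2}\Big)>0 .
\]
Positivity follows from $0<B_{lji}\le A_{lj}$. With $K=K(e_1)$ and $a=\partial_\sigma\nabla_\zeta R_0(0,0)$, Taylor's formula gives
\[
\nabla_\zeta R_0=\Lambda\zeta+\sigma a+O(\xi^2),\qquad\partial_\sigma R_0=K+O(\xi).
\]
Define $U(y)=\frac12y^\top\Lambda y+a\cdot y+\mu(q(y)-q(0))$. This function is strongly convex, and it agrees with the limit in the statement. The chain rule and \eqref{eq:Y} give
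\begin{equation}\label{eq:force}
x^2\nabla_yR=\nabla U(y)+O(\xi N),\qquad x^2\partial_xR=-K+O(\xi N).
\end{equation}

\textbf{Step 3. The equations of motion.} Let $D=\mu^{-1}\diag(\varsigma_i(e_1))_{i>1}$, which is positive definite. The $y$-columns of $J$ are $O(\sigma)$ and its $x$-column is $O(\sigma\xi)$. Multiplying \eqref{eq:M} by $x^2$, we obtain
\begin{align*}
\mu^{-1}q\,(1+O(\xi))\,\dot x+O(\xi|\dot y|)&=K/2+O(\xi N),\\
x\,(D+O(\xi))\,\dot y+O(\xi|\dot x|)&=-\nabla U(y)/2+O(\xi N).
\end{align*}
The first line gives $|\dot x|\le C(1+\sigma|\dot y|)$. The second gives $x|\dot y|\le C(N+\xi|\dot x|)$. Together they imply $\dot y=O(\xi)$ and $\dot x=O(1)$. Substituting these bounds back yields
\begin{equation}\label{eq:reduced}
\dot x=\frac{\mu K}{2q(y)}+O(\xi),\qquad x\dot y=-\tfrac12D^{-1}\nabla U(y)+O(\xi N).
\end{equation}

\textbf{Step 4. Convergence.} Since $x\to\infty$ at bounded speed, the solution exists for all time and $\int^\infty dt/x=\infty$. Let $Q=(y-y^*)^\top D(y-y^*)$. Strong convexity and $N\le C+|y-y^*|$ give, for small $\xi$,
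\begin{equation}\label{eq:lyap}
x\dot Q\le-cQ+C\xi .
\end{equation}
As $\xi\to0$, this implies $Q\to0$. So $y\to y^*$, and \eqref{eq:reduced} gives \eqref{eq:speed}.

If the offsets are constant, then $R_\omega=\sum_lf_l(u_l)+\text{const}$, where $f_l$ is the part of $f$ that comes from block $l$. Each $f_l$ is critical at $e_1$, so the first term of \eqref{eq:K} vanishes.

Finally, let $e_1$ be any axis in the interior of $\cK$, and take $x_0$ large. On $\{Q\le1,\ x\ge x_0\}$, equation \eqref{eq:reduced} gives $\dot x\ge c$, and \eqref{eq:lyap} gives $\dot Q<0$ where $Q=1$. This set is therefore forward invariant, and every trajectory in it converges in direction to $e_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c): Growth off the axes}

If $u^*$ is not an axis, then $\dot r=X(u,\sigma)\to X(u^*,0)=0$. So the solution exists for all time and $|r|=o(t)$.

Suppose that the Hessian of $f$ at $u^*$ is nonsingular. It is then positive definite, by Step 3 of part (a). Put $D^*=\mu^{-1}\diag(\varsigma(u^*))$, and write $r=xu^*+y$ with $\ip{u^*}{D^*y}=0$. Define $\zeta,\sigma,N,\xi$ as in part (b). Now $R$ itself is analytic in $(\zeta,\sigma)$. So \eqref{eq:force} holds with $U(y)=\frac12y^\top\Lambda y+a\cdot y$ for a positive definite $\Lambda$. Also $xM=D^*+O(\xi)$. Let $D$ be the restriction of the form $D^*$ to the space of the vectors $y$. Then
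\[
\ip{u^*}{D^*u^*}\,x\dot x=K/2+O(\xi N),\qquad x\dot y=-\tfrac12D^{-1}\nabla U(y)+O(\xi N).
\]
Inequality \eqref{eq:lyap} holds as before, so $y$ converges and $\xi N\to0$. Hence $x^2/t\to K/\ip{u^*}{D^*u^*}$. \qed

\subsection{Proof of Proposition~\ref{prop:sgd}: SGD}

For SGD, $2R=\E|\nabla_\omega\ell|^2+\mu\sigma^2\E|\hat g|^2$, and both expectations are analytic in $(u,\sigma)$. Since $b=0$,
\[
\E|\delta_lu_l^\top+\Xi_l|^2=\E|\delta_l|^2+\E|\Xi_l|^2
\]
for every unit vector $u_l$. So $\E|\nabla_\omega\ell|^2$ is constant on $\{\sigma=0\}$, and $\nabla R=O(\sigma^2)$. If the offsets are constant, then $\nabla_\omega\ell=\nabla_\omega\bar\ell$. In that case $\E|\nabla_\omega\ell|^2$ is constant everywhere, and $\nabla R=O(\sigma^3)$. The metric is at least $I/\mu$. For large $|r|$ we get $|\dot r|\le C|r|^{-2}$ and $|\dot r|\le C|r|^{-3}$, respectively. Integrating proves the claim. \qed

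\section{Proofs of Theorem~\ref{thm:bb} and Proposition~\ref{prop:tf}}\label{app:examples}

\subsection{Proof of Theorem~\ref{thm:bb}}

\textbf{Step 1. Assumption~\ref{ass} holds.} Put $\tilde T_s=T_s+\sum_{l:\tau_l\ne s}W_lu_l$ and $\Theta=(W,\tilde T)$. The logits \eqref{eq:bb} equal $\tilde T_s+\sum_l1\{s=\tau_l\}W_lh_{s'}$. This is a multinomial logistic model in $\Theta$, and we write $\tilde\cL(\Theta)$ for its expected loss. Its Hessian is positive definite everywhere, because the $h_s$ affinely span $\R^d$.

The model reproduces the data at a point $\Theta^*$ where every $W_l$ equals the matrix $W^*$ with rows $\lambda(h_j-h_V)^\top$. This matrix is injective. The map $(\mathbf u,\omega)\mapsto\Theta$ is a submersion. Its fiber over $\Theta^*$ is the graph of the map $\omega^*$ given by
\[
W_l=W^*,\qquad T_s=\tilde T_s^*-\sum_{l:\tau_l\ne s}W^*u_l .
\]
For a non-trigger $s$, we have $T_{\tau_l}-T_s=W^*u_l+\text{const}$. So $\omega^*$ is an immersion, and (i) holds with $\Omega=\Sph$. Condition (iii) holds by our choice of offsets.

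For one sample, let $\chi$ be the predicted distribution minus the one-hot label, without the last coordinate. Then
\[
\delta_l=1\{s\ne\tau_l\}\chi,\qquad\Xi_l=1\{s=\tau_l\}\chi h_{s'}^\top .
\]
These signals and $\nabla_T\bar\ell$ are the same on the whole graph. Every entry of $\delta_l$ and $\Xi_l$ has positive norm, and $\delta_{lj}\Xi_{lji}=0$. So (ii) holds and $b=0$. The conditional variance of $\chi_j$ is at most $1/4$, and it equals $p_{sj}(1-p_{sj})$ at a non-trigger $s$. Hence \eqref{eq:dom} gives $\|\Xi_{lji}\|\le\|\delta_{lj}\|$. Summing over a minibatch multiplies all second moments by the batch size.

\textbf{Step 2. The initial phase reaches $\Gamma$.} Consider $\dot\theta=-S\nabla\cL$ with $S=S(v_0)$ and $\theta_0\in\mathcal C$. The constants in this step are uniform in $\theta_0$ and $\eps$. The function $\tilde\cL$ is strictly convex and has a minimizer, so $\Theta$ stays in a compact sublevel set. On that set, $\tilde\cL-\min\tilde\cL\asymp|\nabla\tilde\cL|^2$. For fixed $r$, the map $\omega\mapsto\Theta$ is linear with a bounded inverse, so $|\nabla_\omega\cL|\ge c|\nabla\tilde\cL|$. The excess loss therefore decays exponentially, and $\int|\nabla\tilde\cL|\,dt\le C$.

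We have $\nabla_r\cL=\sum_l\E G_l/|r+\eps c_l|$, where $\E G_l\perp r+\eps c_l$ and $|\E G_l|\le C|\nabla\tilde\cL|$. Let $S_r$ be the $r$-block of $S$. While $|r|\ge2\eps\max_l|c_l|$,
\[
\Big|\frac d{dt}\,r^\top S_r^{-1}r\Big|=2|\ip r{\nabla_r\cL}|\le C\eps|\nabla\tilde\cL|/|r| .
\]
For small $\eps$, a continuity argument shows that $|r|\ge c_0$ at all times, with $c_0>0$ independent of $\eps$. Then $|\dot\theta|\le C|\nabla\tilde\cL|$ is integrable. So the flow converges to a point of $\Gamma$ with $|r|\ge c_0$.

\textbf{Step 3. The slow phase.} Take $\eps\mu_0\le\min(\mu,c_0)$, where $\mu_0$ is the threshold for the offsets $c_l$ and $\cK=\Sph$. By Remark (2), Theorem~\ref{thm:main}(b) applies outside a null subset of $\Gamma$. The limit map of the initial phase is a submersion onto $\Gamma$ (Appendix~\ref{app:slow}). So the exceptional $\theta_0$ also form a null set. Proposition~\ref{prop:slow} now gives (a) and (b).

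For SGD, Step 2 applies with $S=\diag(\mu_p)$. By \eqref{eq:nondeg} and compactness, $\E|\nabla_r\ell|^2\ge c\sum_l|r+\eps c_l|^{-2}$. Since the SGD regularizer decreases, its flow stays away from the points $-\eps c_l$. Proposition~\ref{prop:sgd} then shows that the flow exists for all time and satisfies (c). \qed

\subsection{Proof of Proposition~\ref{prop:tf}}

The states of the other tokens stay in $n^\perp$, so $\bar\ell$ is a function of $\Theta=(W_lu_l,W_l|_{n^\perp})_l$. Where all $\ip n{u_l}>0$, the map $(\mathbf u,W)\mapsto\Theta$ is a submersion. Its fiber over the true value is the graph of
\[
W_l^*(\mathbf u)=W_l^\circ+\frac{(W_l^\circ u_l^\circ-W_l^\circ u_l)\,n^\top}{\ip n{u_l}} .
\]
Fisher's identity and the nonsingularity assumption give (i). The derivative of $W_l^*$ in a direction $y\perp u_l$ is $-W_l^*y\,n^\top/\ip n{u_l}$. The matrix $W_l^*$ agrees with $W_l^\circ$ on $n^\perp$ and sends $u_l$ to $W_l^\circ u_l^\circ$. Also $u_l^\circ\notin n^\perp$, because the offsets lie in $n^\perp$. So $W_l^*$ is injective, and $\omega^*$ is an immersion.

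The signals $\delta_l$ and $\Xi_l$ are the derivatives of the loss in the two components of $\Theta$, evaluated at the true value. They are thus constant on the graph. No $e_i$ is parallel to $n$, so nonsingularity makes $\delta_{lj}$ and $\Xi_{lji}$ linearly independent. This gives (ii).

On the graph, the attention outputs at the sink are constant, and the MLP output of block $l$ depends only on $u_l$. Finally, a nonzero vector $c_2\in n^\perp$ has at least two nonzero coordinates, since $n$ has no zero coordinate. This gives (iii). \qed

\section{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

We follow the projection method of \citet{katz}, \citet{lwa} and \citet{lwl}. Write $H=\nabla^2\cL$, and let $\bar v(\theta)$ be the diagonal of $H$ for $\theta\in\Gamma$.

\paragraph{The limit map.} Let $\Phi(\theta,v)$ be the limit of the flow $\dot\theta=-S(v)\nabla\cL$ started at $\theta$, when this limit exists and lies in $\Gamma$. We use the following fact \citep{falconer}. If a smooth vector field has a manifold of equilibria whose transverse eigenvalues all have negative real part, then its basin is open and the limit map is smooth. Applied with $\dot v=0$, this shows that $\Phi$ is smooth in $(\theta,v)$.

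We have $\partial_\theta\Phi\,S\nabla\cL=0$ identically, and $\Phi(\theta,v)=\theta$ on $\Gamma$. So on $\Gamma$, we have $\partial_v\Phi=0$ and $\partial_\theta\Phi\,SH=0$. Thus $\Pi=\partial_\theta\Phi$ is the $S^{-1}$-orthogonal projection onto $T\Gamma$. Since $\Phi$ is invariant under the flow, $\Phi(\cdot,v)$ is a submersion on the whole basin. By Fisher's identity, every minibatch gradient on $\Gamma$ lies in the range of $H$. So $\Pi S\nabla\ell=0$ there too.

Differentiate $\partial_\theta\Phi\,S\nabla\cL=0$ twice at a point of $\Gamma$ in the direction $S^{1/2}e_p$, and sum over $p$. This gives
\[
F(\theta,v):=\tfrac12\partial_\theta^2\Phi[SHS]=-\tfrac14\Pi S\nabla\tr(SH),
\]
where $S$ is held fixed in the last gradient. At $v=\bar v(\theta)$ we have $\nabla\tr(SH)=2\nabla R$ along $\Gamma$. So $F(\theta,\bar v(\theta))=-\frac12\grad R$. For SGD the same computation gives the stated flow.

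\textbf{Step 1. Removing momentum and the initial phase.} Put $S_k=S(v_k)$ and $\tilde\theta_k=\theta_k-\eta\frac\beta{1-\beta}S_km_k$. While the iterates stay in a compact set and $v_k$ is bounded below,
\[
\theta_k-\tilde\theta_k=O(\eta),\qquad\tilde\theta_{k+1}-\tilde\theta_k=-\eta S_kg_k+O(\eta\gamma).
\]
For fixed $T_0$, during the first $T_0/\eta$ steps $v_k$ moves by $O(\gamma/\eta)$, and the accumulated noise has variance $O(\eta)$. By Gronwall's inequality, $\tilde\theta_k$ follows the flow with $S(v_0)$ up to an error that vanishes in probability. Let $T_0\to\infty$ slowly enough, and restart the count of steps there. We may then assume that $(\tilde\theta_0,v_0)$ converges in probability to the pair consisting of $\theta(0)$ and the original $v_0$, and that $m_0$ is bounded.

\textbf{Step 2. Localization.} Fix a horizon $T$, and put
\[
\Phi_k=\Phi(\tilde\theta_k,v_k),\qquad\Delta_k=|\tilde\theta_k-\Phi_k|,\qquad\tilde v_k=v_k-\bar v(\Phi_k).
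\]
Choose a compact neighborhood of $\theta([0,T])$ in $\Gamma$. Choose also a compact box of positive vectors whose interior contains $v_0$ and the values of $\bar v$ on that neighborhood. Stop when $\Phi_k$ leaves the neighborhood, when $v_k$ leaves the box, or when $\Delta_k$ exceeds a small constant. All sums below run over the steps $k<T/\eta^2$ before stopping, and $\E_k$ denotes conditional expectation at step $k$.

The excess loss $E_k=\cL(\tilde\theta_k)-\min\cL$ is comparable to $\Delta_k^2$ and to $|\nabla\cL(\tilde\theta_k)|^2$. Hence
\[
\E_kE_{k+1}\le(1-c\eta)E_k+C\eta^2,\qquad|E_{k+1}-E_k|\le C(\eta\sqrt{E_k}+\eta^2).
\]
Summing the first bound gives
\begin{equation}\label{eq:sumD}
\E\sum_k\Delta_k^2\le C/\eta .
\end{equation}
Together, the two bounds give $\E_kE_{k+1}^2\le E_k^2+C\eta^3$. By the maximal inequality for supermartingales, $\max_k\Delta_k\to0$ in probability.

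The vector $v_k$ is a convex combination of $v_0$ and the conditional means $\E_jg_j^2$, plus a weighted sum of bounded martingale differences. The means lie in a smaller box, and the squared weights add up to at most $\gamma$. By Azuma's inequality, $v_k$ leaves the box with probability at most $C\eta^{-2}e^{-c/\gamma}$, which tends to zero.

\textbf{Step 3. The increments of $\Phi_k$.} At $(\tilde\theta_k,v_k)$, the quantities $\partial_v\Phi$, $\partial_\theta\Phi\,S\nabla\ell$ and $\partial_\theta\Phi\,SH$ are $O(\Delta_k)$, and $\partial_\theta\Phi\,S\nabla\cL=0$. Also $\E_kg_k^2=\bar v(\Phi_k)+O(\Delta_k+\eta)$. Expand $\Phi$ to second order, and expand $g_k$ to first order around $\tilde\theta_k$. Using $\eta^2\le\gamma\le\eta$, we obtain
\begin{align}
|\Phi_{k+1}-\Phi_k|&\le C(\eta\Delta_k+\eta^2),\label{eq:size}\\
\E_k[\Phi_{k+1}-\Phi_k]&=\eta^2F(\Phi_k,v_k)+O\big(\eta\gamma+\eta^2\Delta_k+\gamma\Delta_k^2+\gamma\Delta_k|\tilde v_k|\big).\label{eq:mean}
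\end{align}

\textbf{Step 4. The second moments track $\bar v$.} By \eqref{eq:size} and \eqref{eq:mean}, the vector $\tilde v_{k+1}-(1-\gamma)\tilde v_k$ has conditional mean $O(\gamma\Delta_k+\eta^2)$ and size $O(\gamma+\eta\Delta_k)$. Young's inequality gives
\[
\E_k|\tilde v_{k+1}|^2\le(1-\gamma)|\tilde v_k|^2+C(\gamma\Delta_k^2+\eta^4/\gamma+\gamma^2).
\]
Summing and using \eqref{eq:sumD}, we get
\begin{equation}\label{eq:sumv}
\gamma\,\E\sum_k|\tilde v_k|^2\le C(1+\gamma/\eta+\eta^2/\gamma+\gamma^2/\eta^2)\le C .
\end{equation}

\textbf{Step 5. Conclusion.} By \eqref{eq:sumD} and \eqref{eq:size}, the martingale part of $\Phi_k$ has variance $O(\eta)$. By \eqref{eq:sumD}, \eqref{eq:sumv} and Cauchy--Schwarz, the errors in \eqref{eq:mean} have expected sum $O(\sqrt\eta+\sqrt{\gamma/\eta})$. Replacing $v_k$ by $\bar v(\Phi_k)$ in $F$ costs at most $C\eta^2\E\sum_k|\tilde v_k|=O(\eta/\sqrt\gamma)$. All these bounds tend to zero. Therefore, uniformly up to the stopping time,
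\[
\Phi_k=\theta(0)-\frac{\eta^2}2\sum_{j<k}\grad R(\Phi_j)+o_P(1).
\]
By Gronwall's inequality, $\max_k|\Phi_k-\theta(\eta^2k)|\to0$ in probability. Together with Step 2, this shows that stopping before $T/\eta^2$ has vanishing probability. Since $\theta_k-\Phi_k=O(\Delta_k+\eta)$, the claim for Adam follows. For SGD, omit all terms that involve $v$. \qed

\section{Caveats}\label{app:caveats}

\paragraph{The order of limits.} We first send the step size to zero and then send $t$ to infinity. For a fixed step size, the results describe a long but finite window of training. We omit Adam's bias correction and its stabilizing constant. The gradient in the massive coordinate is of order $|r|^{-2}$, so a fixed stabilizer would eventually matter. We also omit weight decay, which \citet{mcclendon} find can halt the growth.

\paragraph{What is trained.} The sink state is a parameter in our model, and the embeddings of the other tokens are frozen. We use RMS normalization without learned gains. In the BB model the attention pattern is fixed, and in Proposition~\ref{prop:tf} the queries, output matrices and MLPs are frozen.

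\paragraph{What is assumed.} We verify every hypothesis of Theorem~\ref{thm:main} for the BB model. For the transformers of Proposition~\ref{prop:tf}, the nonsingular Fisher information and the bound on the leak remain hypotheses. We have not measured them in pretrained models. The linear law is proved only for zero leak. The theorem also gives a single massive coordinate, whereas pretrained models often have a few.

\end{document}
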